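# An Exact Convergence Condition for Nonconvex ADMM with Hard Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Peng, Ouyang and Deng proved that ADMM converges on the sum of a strongly convex quadratic and a differentiable nonconvex function. We extend their theorems to problems that also contain an arbitrary lower semicontinuous term bounded from below, such as the indicator of any closed set. Throughout the standard range of penalty parameters, one explicit matrix inequality is necessary and sufficient for the convergence guarantee. If it holds, every run of the unmodified algorithm approaches the stationary set, converges when the data are definable, and converges linearly for almost every center of the quadratic. If it fails, a two-point constraint produces a cycle. For large penalties the inequality reduces to a condition on the constraint matrix alone, with sharp constant $\sqrt2$. In that regime we also cover barrier energies such as the neo-Hookean model.

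## 1 Introduction

An implicit time step of an elastic body minimizes a quadratic inertia term plus a nonconvex elastic energy, often under hard constraints such as non-penetration. The alternating direction method of multipliers (ADMM) suits this problem well. It assigns auxiliary variables $z=Ax$ to the elastic terms and the constraints, and alternates a fixed linear solve with small local problems [16].

Zhang et al. [23] accelerated this solver and analyzed the underlying ADMM iteration. Let $G$ be the Hessian of the quadratic, let $g$ be the remaining term, and put $K=AG^{-1}A^T$. Their Theorems 3.1–3.4 give linear convergence for large penalties when $\nabla g$ has Lipschitz constant $L$ and $\rho(K)L$ is below $1/2$ or $1$, depending on the update order. Their Theorems 3.5–3.6 give convergence without this spectral bound when $g$ is semi-algebraic.

Two restrictions separate these theorems from the simulations that motivate them. First, $g$ must be differentiable, which excludes hard constraints. Second, unless $\nabla g$ is globally Lipschitz, the convex hull of a level set of $g$ must lie in its domain. This excludes rotation-invariant energies that forbid inverted elements.

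This paper removes both restrictions. We let $g(z)=g_1(z_1)+g_2(z_2)$, where $g_1$ has curvature between $-\kappa$ and $L$, and $g_2$ is merely lower semicontinuous. For every penalty $\mu\ge\max\{L,2\kappa\}$, the convergence guarantee holds on this class if and only if

$$
\mu K\succ\begin{pmatrix}-\dfrac{\mu-2\kappa}{2\mu-\kappa}\,I&0\\0&I\end{pmatrix}.
$$

Two extreme cases were known: $g$ smooth, and $A$ of full row rank. Simulation with contact belongs to neither. The criterion shows that in between, a large penalty need not suffice, even when the rows of the nonsmooth block are independent. Those rows must also carry enough weight relative to the others.

Our proof uses a merit function that compares iterates two steps apart. It also bounds the energy of the iterates uniformly for large $\mu$, which lets us dispense with the convex hull assumption.

## 2 Related Work

*ADMM with a smooth term.* The standard nonconvex analyses [8, 10, 19] control the dual update through a Lipschitz gradient. Themelis and Patrinos [18] obtained the tight penalty range $\mu>\max\{L,2\kappa\}$ in that setting. Ouyang et al. [15] analyzed Anderson acceleration under the same assumptions. For our problem, these results need either $g$ to be smooth or $A$ to have full row rank.

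*ADMM without a smooth term.* Barber and Sidky [2] assume restricted strong convexity. Yuan [22] modifies the algorithm with an increasing penalty and smoothing. Xie et al. [20] prove local convergence for polyhedral convex terms.

The closest result is that of Lin et al. [11]. They prove global convergence for a sufficiently large fixed penalty, assuming a uniformly prox-regular constraint set, a globally Lipschitz and uniformly prox-regular nonsmooth term, and subtransversality at stationary points. They allow a nonquadratic smooth term and an arbitrary linear map, so neither result contains the other. Ours needs no prox-regularity, continuity or transversality assumption on $g_2$, and its condition is explicit and necessary.

*Proof techniques.* Our function $\mathcal E$ is the Douglas–Rachford envelope [17, 18]. The equivalence of the two update orders when one term is quadratic is due to Yan and Yin [21]. Comparing iterates two steps apart is inspired by the period-two theorem for symmetric threshold networks [7], and can be read as a dynamic multiplier in the sense of [9].

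Once descent is established, we follow known routes. Finite length comes from the Kurdyka–Łojasiewicz argument [3, 4], and linear rates come from an error bound [12]. We obtain the error bound from a Minty-type parametrization (see [1]) and the area formula. Related generic properties of semi-algebraic problems appear in [5].

## 3 Our Analysis

### 3.1 Preliminary

The problem in [23] is to minimize $f(x)+g(z)$ subject to $Ax-Bz=c$, with $B$ invertible. Taking $Bz+c$ as the new variable $z$ does not change ADMM. We therefore study

$$
\min_{x,z}\ f(x)+g(z)\quad\text{s.t.}\quad Ax=z,\qquad f(x)=\tfrac12(x-\tilde x)^TG(x-\tilde x),\tag{1}
$$

with $G\succ0$ and $A\ne0$. For $\mu>0$, the augmented Lagrangian is

$$
\mathcal L(x,z,u)=f(x)+g(z)+\tfrac\mu2\|Ax-z+u\|^2-\tfrac\mu2\|u\|^2 .
$$

The x-z-u iteration minimizes $\mathcal L$ over $x$, then over $z$, and then sets $u^{k+1}=u^k+Ax^{k+1}-z^{k+1}$. The z-x-u iteration swaps the two minimizations. A *run* is a sequence $w^k=(x^k,z^k,u^k)$ generated by either iteration, with any choice among global minimizers. A point is *stationary* if

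$$
Ax=z,\qquad \nabla f(x)+\mu A^Tu=0,\qquad \mu u\in\partial g(z),\tag{2}
$$

where $\partial$ is the limiting subdifferential.

**Assumption 3.1.** $z=(z_1,z_2)$ and $g(z)=g_1(z_1)+g_2(z_2)$, where $g_1,g_2$ are proper, lower semicontinuous and nonnegative. Either block may be empty.

**Assumption 3.2.** $g_1$ is finite with an $L$-Lipschitz gradient, and $g_1+\frac\kappa2\|\cdot\|^2$ is convex, where $0\le\kappa\le L$.

The choice $\kappa=L$ is always valid. Subscripts $1,2$ denote blocks, so $A_1,A_2$ are the row blocks of $A$. For a symmetric matrix $H$ we write $[y]_H=y^THy$. The letter $C$ denotes constants independent of the iteration index.

### 3.2 A common form for both iterations

Put

$$
K=AG^{-1}A^T,\qquad M=I-(I+\mu K)^{-1},\qquad R=2M-I,\qquad a=A\tilde x .
$$

Then $-I\preceq R\prec I$. Let $X(t)$ minimize $f(x)+\frac\mu2\|Ax-t\|^2$. Solving this quadratic problem gives

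$$
AX(t)=a+M(t-a),\qquad \min_x\big(f(x)+\tfrac\mu2\|Ax-t\|^2\big)=\tfrac\mu2[t-a]_{I-M}.\tag{3}
$$

For a pair $\omega=(z,v)$ we always write $s=z+v$, $t=z-v$ and $W(\omega)=(X(t),z,v)$. Its residual $r(\omega)=AX(t)-z$ satisfies

$$
r=\tfrac12\big(R(t-a)-(s-a)\big)=-v-(I-M)(t-a)=-(I-M)(z+\mu Kv-a).\tag{4}
$$

Let $\Gamma$ be the set of pairs for which $z$ minimizes $g+\frac\mu2\|\cdot-s\|^2$, that is,

$$
g(z')\ge g(z)+\mu\langle v,z'-z\rangle-\tfrac\mu2\|z'-z\|^2\quad\text{for all }z'.\tag{5}
$$

The set $\Gamma$ is closed. If $\omega\in\Gamma$ and $r(\omega)=0$, then $W(\omega)$ is stationary. Finally, define

$$
\mathcal E(\omega)=\frac{\mathcal L(W(\omega))}\mu=\frac{g(z)}\mu+Q(\omega),\qquad Q(\omega)=\tfrac12[t-a]_{I-M}-\tfrac12\|v\|^2.\tag{6}
$$

**Proposition 3.1.** *For every run there are $\omega^k=(z^k,v^k)\in\Gamma$ and vectors $p^k,e^k$, for $k\ge2$, such that with $r^k=r(\omega^k)$,*

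$$
s^{k+1}=s^k+r^k,\quad r^k=Rp^k+e^k,\quad t^{k+1}-t^k=2p^{k+1}-p^k,\quad e^{k+1}=\tfrac12e^k.\tag{7}
$$

*If $R$ is invertible, then $e^k=0$. With $\delta_k^2=\|p^k\|^2+\|p^{k+1}\|^2+\|e^k\|^2$,*

$$
\|r^k\|+\|r^{k+1}\|+\|\omega^{k+1}-\omega^k\|+\|w^{k+1}-W(\omega^{k+1})\|\le C\delta_k.\tag{8}
$$

A proof is in Appendix A. The next proposition, proved in Appendix B, bounds the error of the trapezoidal rule for $\mathcal E$.

**Proposition 3.2.** *Suppose Assumptions 3.1 and 3.2 hold and $\mu\ge L$. Put $\beta=\frac{\mu-\kappa}{\mu+\kappa}$. For $\omega,\omega'\in\Gamma$ let $\sigma=s'-s$, $d=t'-t$, and*

$$
\Sigma_1=\langle\sigma_1-\beta d_1,d_1\rangle,\qquad \Sigma_2=\langle\sigma_2+d_2,\sigma_2\rangle .
$$

*Then $\Sigma_1,\Sigma_2\ge0$, and*

$$
\big|4\mathcal E(\omega)-4\mathcal E(\omega')-2\langle r(\omega)+r(\omega'),d\rangle\big|\le\Sigma_1+\Sigma_2.\tag{9}
$$

### 3.3 Convergence analysis

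*Globally Lipschitz gradients.* Our criterion is

$$
\mu K+\operatorname{diag}\Big(\frac{\mu-2\kappa}{2\mu-\kappa}\,I,\ -I\Big)\succ0.\tag{10}
$$

Below, "definable" means definable in a common o-minimal structure. This includes semi-algebraic functions and functions built from them with $\exp$ and $\log$.

**Theorem 3.1.** *Suppose Assumptions 3.1 and 3.2 hold, $\mu\ge\max\{L,2\kappa\}$, and (10) holds. Then, from any initial value:*

*(a) Every run is bounded, satisfies $\sum_k\|w^{k+1}-w^k\|^2<\infty$, and has only stationary cluster points.*

*(b) If $g_1,g_2$ are definable, every run converges to a stationary point, and $\sum_k\|w^{k+1}-w^k\|<\infty$.*

*(c) For $\tilde x$ outside a Lebesgue null set, every run converges R-linearly to a stationary point. Definability is not needed here.*

**Theorem 3.2.** *Fix $A$, $G$, the blocks, $0\le\kappa\le L$, and $\mu\ge\max\{L,2\kappa\}$. Suppose (10) fails. Then there are semi-algebraic $g_1,g_2$ satisfying Assumptions 3.1 and 3.2, with $g_2$ the indicator of at most two points, such that for $\tilde x=0$ both iterations have a run of least period two.*

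*If the matrix in (10) has a negative eigenvalue, $g$ can be chosen so that such runs exist for all $\tilde x$ near $0$, and all their subproblems have unique solutions.*

**Remark 3.1.** With the first block empty, (10) reads $\mu K\succ I$. With the second block empty and $K$ singular, it reads $\mu>2\kappa$. These are the thresholds of [18].

If $A_1$ has dependent rows, as is typical for meshes, nothing is lost by assuming $\mu\ge2\kappa$. For smaller $\mu$, Theorem 3.2 applied with both constants equal to $\mu/2$ already gives a cycle.

*Locally Lipschitz gradients.* We now replace Assumption 3.2 with the hypothesis that [23, Assumption 3.4] places on all of $g$.

**Assumption 3.3.** $g_1$ has bounded sublevel sets and is continuous as a map into $[0,+\infty]$. It has a locally Lipschitz gradient on its open domain.

The large-penalty form of (10) is

$$
\|y_1\|>\sqrt2\,\|y_2\|\qquad\text{for all }y\ne0\text{ with }A^Ty=0.\tag{11}
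$$

We measure initial values by

$$
H(x,z,u)=f(x)+g(z)+\mu\|Ax-z\|^2+\mu\|u\|^2 .
$$

**Theorem 3.3.** *Suppose Assumptions 3.1 and 3.3 and condition (11) hold. For every $E>0$ there is $\mu_0$, depending only on $E,A,G,g_1$, such that for each $\mu\ge\mu_0$, conclusions (a)–(c) hold for all runs with $H(w^0)\le E$.*

**Theorem 3.4.** *Suppose (11) fails. Take $\tilde x=0$, $g_1=\max\{\|z_1\|-1,0\}^2$ and $g_2=\big|\|z_2\|-1\big|$. For every sufficiently large $\mu$, both iterations have a run of least period two with $H(w^0)\le2$.*

The four theorems are proved in Appendix C.

**Remark 3.2.** If the second block is empty, (11) holds for every $A$. The initial values prescribed in [23] keep $H(w^0)$ bounded as $\mu\to\infty$. Thus this special case of Theorem 3.3 already contains Theorems 3.5 and 3.6 of [23], without their convex hull assumption.

Conclusion (c) removes the bound on $\rho(K)L$ from their Theorems 3.1–3.4. In exchange, it excludes a null set and gives no explicit contraction factor.

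## 4 Results for Physical Simulation

*Barrier energies.* For $\lambda_1,\lambda_2>0$, the neo-Hookean density is

$$
\tfrac{\lambda_1}2(\|F\|^2-3)-\lambda_1\log\det F+\tfrac{\lambda_2}2(\log\det F)^2,
$$

with value $+\infty$ when $\det F\le0$. A nonempty sublevel set is invariant under rotations, so its convex hull contains $F=0$. The theorems of [23] therefore do not apply. A positively weighted sum of these densities is definable and satisfies Assumption 3.3, so Theorem 3.3 does apply.

*Collisions.* Let $A_1$ be the weighted deformation-gradient operator. Impose a closed constraint $x\in\mathcal C$ through $z_2=\gamma x$, with weight $\gamma>0$ and with $g_2$ the indicator of $\gamma\mathcal C$. Then $A^Ty=0$ means $y_2=-A_1^Ty_1/\gamma$, so (11) becomes

$$
\gamma>\sqrt2\,\|A_1\|_2 .
$$

With such a weight, start from a feasible state of finite energy with $u^0=0$. Conclusions (a)–(c) then hold for all large $\mu$, even if the obstacles have corners or cusps.

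If $\gamma\le\sqrt2\|A_1\|_2$, then (10) with $\kappa=0$ fails for every $\mu$. At each penalty some closed constraint set produces a cycle, even with $g_1=0$.

## 5 Conclusion and Future Work

We have determined when unmodified ADMM is guaranteed to converge on problem (1) with one smooth and one arbitrary nonsmooth block. The answer is a matrix inequality that can be checked before running the solver.

The condition is necessary for the class of problems, and a particular constraint may need less. Strain limits on all elements usually make the rows of $A_2$ dependent, so their analysis must use the geometry of the constraint, as in [11]. We have also not determined the exact condition for $\mu<\max\{L,2\kappa\}$, or the effect of Anderson acceleration on it.

## A Proof for Proposition 3.1

For the x-z-u iteration take $v^k=u^k$. Then $\omega^k\in\Gamma$, $x^{k+1}=X(t^k)$, and $s^{k+1}=Ax^{k+1}+u^k=s^k+r^k$. By (4),

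$$
2r^{k+1}=r^k+R(t^{k+1}-t^k).
$$

Set $p^2=R^+r^2$ and $e^2=r^2-Rp^2$, where $R^+$ is the pseudoinverse. Define the later $p^k,e^k$ by the last two equations of (7). The displayed identity gives $r^k=Rp^k+e^k$ by induction.

For the z-x-u iteration take $v^k=Ax^{k-1}+u^{k-1}-z^k$, so that $\omega^k\in\Gamma$. Put

$$
\tau^k=z^k-u^{k-1}=Ax^{k-1}-v^k .
$$

For $k\ge1$ we have $x^k=X(\tau^k)$ and $u^k=Ax^k-\tau^k$, hence $s^{k+1}=a+R(\tau^k-a)$. Adding the two expressions for $\tau^k$ gives $2\tau^k=\tau^{k-1}+t^k$ for $k\ge2$. These identities and (4) yield (7) with $p^k=\tau^k-\tau^{k-1}$ and $e^k=0$. They also give $t^k-\tau^k=p^k$ and $u^k-v^k=Mp^k$.

In both cases (8) follows because $X$ is affine. ∎

## B Proof for Proposition 3.2

Write $\Delta z=z'-z$ and $\Delta v=v'-v$. By (4), $\nabla Q(\omega)=(-v-r,\ r)$. The trapezoidal rule is exact for the quadratic $Q$. So the expression inside the absolute value in (9) equals $J_1+J_2$, where

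$$
J_i=\tfrac4\mu\big(g_i(z_i)-g_i(z_i')\big)+2\langle v_i+v_i',\Delta z_i\rangle .
$$

Inequality (5) at $\omega'$, applied in the second block, gives

$$
J_2\ge-2\langle\Delta z_2,\Delta z_2+\Delta v_2\rangle=-\Sigma_2 .
$$

In the first block, $\mu v_1=\nabla g_1(z_1)$. With $\ell=\kappa/\mu$, the function $h=g_1/\mu+\frac\ell2\|\cdot\|^2$ is convex and has a $(1+\ell)$-Lipschitz gradient. By [14, Theorem 2.1.5],

$$
h(z_1)\ge h(z_1')-\langle\nabla h(z_1'),\Delta z_1\rangle+\frac{\|\Delta v_1+\ell\Delta z_1\|^2}{2(1+\ell)} .
$$

Rearranging gives

$$
J_1\ge-\frac2{1+\ell}\langle\Delta v_1+\ell\Delta z_1,\Delta z_1-\Delta v_1\rangle=-\Sigma_1 .
$$

Exchanging $\omega$ and $\omega'$ changes the sign of $J_i$ and preserves $\Sigma_i$. Hence $|J_i|\le\Sigma_i$. ∎

## C Proofs for Convergence Theorems

Since $\mu\ge2\kappa$, we have $\frac13\le\beta\le1$. Define

$$
N=\operatorname{diag}\big((1+3\beta)I,\,I\big),\qquad S=R+\operatorname{diag}(3\beta I,\,0)=N-2(I+\mu K)^{-1}.
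$$

The matrix in (10) equals $I+\mu K-2N^{-1}$. Inversion reverses the order of positive definite matrices, so (10) is equivalent to $S\succ0$. The same equivalence holds for the non-strict inequalities.

### C.1 Proof for Theorem 3.1

Here $0\prec S\prec N$, so $Y=S-SN^{-1}S\succ0$. For every $y$,

$$
[y]_S=[y]_Y+\frac{\|(Sy)_1\|^2}{1+3\beta}+\|(Sy)_2\|^2.\tag{12}
$$

Also $R_{22}=S_{22}\succ0$, and (10) gives $K_{22}\succ0$, so $A_2^T$ is injective.

Put $\mathcal E_k=\mathcal E(\omega^k)$ and $q^k=p^k+p^{k+1}$. For a constant $\theta>0$, define $V_k$ by

$$
8V_k=4\mathcal E_k+4\mathcal E_{k+1}+2[p^k]_R+4[p^{k+1}]_R+4\beta\|q_1^k\|^2-\tfrac12[q^k]_Y+\theta\|e^k\|^2 .
$$

**Lemma C.1.** *For sufficiently large $\theta$ there are $c_0,c_1>0$ such that*

$$
V_k-V_{k+1}\ge c_0\big(\|q^k\|^2+\|e^k\|^2\big)\ge c_1\delta_k^2.\tag{13}
$$

*The first inequality uses only (7) and Proposition 3.2 for the pair $\omega^k,\omega^{k+2}$.*

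*Proof.* Write $q=q^k$, $q'=q^{k+1}$ and $e=e^k$. For the pair $\omega^k,\omega^{k+2}$, equation (7) gives $\sigma=Rq+\frac32e$ and $d=2q'-q$. By (9),

$$
4\mathcal E_k-4\mathcal E_{k+2}\ge\langle2r^k+2r^{k+2}-\sigma,d\rangle+\beta\|d_1\|^2-\|\sigma_2\|^2 .
$$

Let $\simeq$ denote equality up to an error of size at most $\varepsilon=C\|e\|(\|q\|+\|q'\|+\|e\|)$, with $C$ depending only on $R$ and $\beta$. The inner product satisfies

$$
\begin{aligned}
\langle2r^k+2r^{k+2}-\sigma,d\rangle
&\simeq\big\langle R(2p^{k+2}-p^{k+1}+p^k),\ 2p^{k+2}+p^{k+1}-p^k\big\rangle\\
&=4[p^{k+2}]_R-2[p^{k+1}]_R-2[p^k]_R+[q]_R .
\end{aligned}
$$

With $y=\sigma_1+3\beta q_1$, identity (12) gives

$$
[q]_R-\|\sigma_2\|^2\simeq[q]_Y+\frac{\|y\|^2}{1+3\beta}-3\beta\|q_1\|^2 .
$$

Using $1+3\beta\le6\beta$, then $\|y-2\beta d_1\|^2\ge0$, and then $\Sigma_1\ge0$, we get

$$
\frac{\|y\|^2}{1+3\beta}\ge\tfrac23\langle y-\beta d_1,d_1\rangle=\tfrac23\Sigma_1+2\beta\langle q_1,d_1\rangle\ge2\beta\langle q_1,d_1\rangle .
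$$

Finally, $\|d_1\|^2+2\langle q_1,d_1\rangle-3\|q_1\|^2=4\|q_1'\|^2-4\|q_1\|^2$. Combining these relations,

$$
8(V_k-V_{k+1})\ge\tfrac12[q]_Y+\tfrac12[q']_Y+\tfrac34\theta\|e\|^2-2\varepsilon .
$$

For large $\theta$, Young's inequality gives the first part of (13).

For the second part, apply Proposition 3.2 to $\omega^k,\omega^{k+1}$. With $p=p^k$, we now have $\sigma=Rp+e$ and $d=2q-3p$. Thus $\Sigma_1+\Sigma_2$ is a quadratic form in $(p,q,e)$. At $q=e=0$ it equals $-3[p]_S+\|(Sp)_2\|^2$, which is at most $-2[p]_S$ by (12). Its actual value is nonnegative, so

$$
2[p]_S\le C(\|q\|+\|e\|)(\|p\|+\|q\|+\|e\|).
$$

Hence $\|p\|\le C(\|q\|+\|e\|)$. The same bound holds for $p^{k+1}=q-p$. ∎

**Lemma C.2.** *For $k\ge2$,*

$$
\mu V_k\ge\frac12\sum_{i=k}^{k+1}m_i\ge0,\qquad\text{where } m_i=g(z^i)-\frac{\|\nabla g_1(z_1^i)\|^2}{2\mu}.\tag{14}
$$

*Proof.* Since $\mu\ge L$, we have $m_i\ge g_1(z_1^i-v_1^i)+g_2(z_2^i)\ge0$.

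For the first inequality, we continue the sequence with simpler functions, one for each parity. For $i\in\{k,k+1\}$ let

$$
h_i(z)=m_i+\tfrac\mu2\|z_1-t_1^i\|^2\ \text{ if }z_2=z_2^i,\qquad h_i(z)=+\infty\ \text{ otherwise}.
$$

Then $h_i(z^i)=g(z^i)$. The set $\Gamma$ of $h_i$ is $\{\omega: t_1=t_1^i,\ z_2=z_2^i\}$. It contains $\omega^i$ and has exactly one element for each value of $s$. Proposition 3.2 holds for $h_i$ with the same $\beta$.

Keep $\omega^k,\omega^{k+1}$, and redefine the later terms by (7), using at index $j$ the function $h_i$ with $i\equiv j \pmod 2$. As in Appendix A, the relation $r^j=Rp^j+e^j$ persists. Evaluate $\mathcal E_j$ with the same $h_i$. This leaves $V_k$ unchanged. Indices $j$ and $j+2$ use the same function, so the first inequality of (13) shows that the new $V_j$ is nonincreasing.

Since $t_1^j=t_1^i$ and $t_2^j=2z_2^i-s_2^j$, we have

$$
s^{j+1}=\frac12\begin{pmatrix}I&-R_{12}\\0&I-R_{22}\end{pmatrix}s^j+\text{a term of period two}.
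$$

The linear part has spectral radius at most $1/2$. Therefore $\omega^j-\bar\omega-(-1)^j\hat\omega\to0$ for some $\bar\omega,\hat\omega$. Passing to the limit in (4) and (7) gives

$$
r(\bar\omega)=0,\qquad R\hat t=-3\hat s,\qquad p^j-\tfrac23(-1)^j\hat t\to0,\qquad q^j\to0,\qquad e^j\to0 .
$$

The homogeneous quadratic part of $Q$ is $\frac14[t]_{I-R}-\frac18\|s-t\|^2$. Since $h_i\ge m_i$, it follows that

$$
\begin{aligned}
V_k\ge\lim_jV_j&\ge\frac{m_k+m_{k+1}}{2\mu}+Q(\bar\omega)+\tfrac14[\hat t]_{I-R}-\tfrac18\|\hat s-\hat t\|^2+\tfrac13[\hat t]_R\\
&=\frac{m_k+m_{k+1}}{2\mu}+Q(\bar\omega)+\tfrac18\big(\|\hat t\|^2-\|\hat s\|^2\big).
\end{aligned}
$$

Here $Q(\bar\omega)=f(X(\bar t))/\mu\ge0$ because $r(\bar\omega)=0$. Also $\|\hat s\|\le\|\hat t\|/3$ because $\|R\|\le1$. ∎

**Part (a).** By the two lemmas, $V_k$ decreases to a limit $V_\infty\ge0$ and $\sum\delta_k^2<\infty$. By (8), the increments of $w^k$ are square summable and $r^k\to0$. By (8) and (9),

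$$
|V_k-\mathcal E_k|\le C\delta_k^2.\tag{15}
$$

Let $\bar x^k=X(t^k)$. Then

$$
z^k=A\bar x^k-r^k,\qquad \mu v_1^k=\nabla g_1(z_1^k),\qquad \nabla f(\bar x^k)+\mu A^T(v^k+r^k)=0 .
$$

Since $A_2^T$ is injective, these equations give $\|\omega^k\|\le C(1+\|\bar x^k\|)$. Consequently,

$$
C\ge\mu\mathcal E_k\ge f(\bar x^k)+\mu\langle v^k,r^k\rangle\ge f(\bar x^k)-C(1+\|\bar x^k\|).
$$

Strong convexity of $f$ bounds $\bar x^k$, and hence $\omega^k$ and $w^k$. By (8), each cluster point of $w^k$ has the form $W(\omega^*)$ with $\omega^*\in\Gamma$ and $r(\omega^*)=0$. It is therefore stationary.

**Part (b).** By (15), we can write $V_k=\mathcal E_k+\xi_k|\xi_k|$ with $|\xi_k|\le C\delta_k$. The function $\Psi(w,\xi)=\mathcal L(w)/\mu+\xi|\xi|$ is definable and lower semicontinuous. At $\zeta^k=(W(\omega^k),\xi_k)$ it has value $V_k$ and subgradient $(0,-r^k,r^k,2|\xi_k|)$, of norm at most $C\delta_k$. By (9), $\mathcal E$ is continuous on $\Gamma$. So $\Psi=V_\infty$ on the compact cluster set of $\zeta^k$.

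The uniformized Kurdyka–Łojasiewicz inequality ([3] and [4, Lemma 6]) provides a concave increasing function $\varphi\ge0$ such that

$$
\varphi'(\Psi(\zeta)-V_\infty)\operatorname{dist}(0,\partial\Psi(\zeta))\ge1
$$

whenever $\zeta$ is near that set and $\Psi(\zeta)-V_\infty$ is positive and small.

If some $V_k$ equals $V_\infty$, then $\delta_k$ vanishes from that index on. Otherwise, concavity and (13) give, for large $k$,

$$
\varphi(V_k-V_\infty)-\varphi(V_{k+1}-V_\infty)\ge\frac{c_1\delta_k^2}{C\delta_k}.
$$

In both cases $\sum\delta_k<\infty$, and (8) proves (b).

**Part (c).** We first show that for almost every $\tilde x$, each zero $\omega^*\in\Gamma$ of $r$ satisfies

$$
\|\omega-\omega^*\|\le C\|r(\omega)\|\qquad\text{for all }\omega\in\Gamma\text{ near }\omega^*.\tag{16}
$$

Let $P$ be the orthogonal projector onto $U=\operatorname{range}A$, and define

$$
\Xi(z,v)=\big(P(v+2z),\ (I-P)z\big).
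$$

By (5) and $L\le\mu$, differences of points of $\Gamma$ lie in the closed cone

$$
\{(z,v):\ \|v_1\|\le\|z_1\|,\ \langle z,z+v\rangle\ge0\}.
$$

If $\Xi$ vanishes at a point of this cone, then $0=\langle z,v+2z\rangle\ge\|z\|^2$. Hence $z=0$, $v_1=0$ and $A_2^Tv_2=0$, so $v=0$. By compactness of the unit sphere, $\Xi|_\Gamma$ has a Lipschitz inverse. Extend this inverse coordinatewise to a Lipschitz map $\Phi$ on $U\times U^\perp$ [13].

Put $\Theta(z,v)=z+\mu Kv$, and define $F:U\to U$ by $F(\xi)=P\Theta\Phi(\xi,0)$. This map is Lipschitz and does not depend on $\tilde x$. By Rademacher's theorem and the area formula [6], almost every $a\in U$ has the property that $F$ has an invertible derivative at every preimage of $a$. Since $A$ maps onto $U$, the point $a=A\tilde x$ has this property for almost every $\tilde x$.

Fix such an $\tilde x$. For $\omega\in\Gamma$ write $\Xi\omega=(\xi,\nu)$. By (4), $\|\Theta\omega-a\|\le C\|r(\omega)\|$. Moreover, $\nu=(I-P)(\Theta\omega-a)$. Therefore

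$$
\|\omega-\Phi(\xi,0)\|+\|F(\xi)-a\|\le C\|r(\omega)\| .
$$

In particular, $\omega^*=\Phi(\xi^*,0)$ and $F(\xi^*)=a$. The invertible derivative at $\xi^*$ gives $\|\xi-\xi^*\|\le C\|F(\xi)-a\|$ nearby. This proves (16).

By (16), the zeros of $r$ in $\Gamma$ are isolated. A bounded sequence with vanishing increments has a connected cluster set, so $\omega^k$ converges to one such zero $\omega^*$, and $V_\infty=\mathcal E(\omega^*)$. For large $k$, (15), (9), (16) and (13) give

$$
V_k-V_\infty\le C\delta_k^2\le C(V_k-V_{k+1}).
$$

Thus $V_k-V_\infty$ decays geometrically. So does $\delta_k$ by (13), and (8) proves (c). ∎

### C.2 Proof for Theorem 3.2

**Lemma C.3.** *Suppose $r(\bar\omega)=0$, $R\hat t=-3\hat s$, and $\bar\omega\pm\hat\omega\in\Gamma$. Then both iterations have a run of period two with $z^k=\bar z+(-1)^k\hat z$.*

*Proof.* Put $\omega^k=\bar\omega+(-1)^k\hat\omega$. By (4), $s^{k+1}=s^k+r(\omega^k)$. For the x-z-u iteration take $x^k=X(t^{k-1})$ and $u^k=v^k$.

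For the z-x-u iteration take $\tau^k=\bar t+(-1)^k\hat t/3$, $x^k=X(\tau^k)$ and $u^k=Ax^k-\tau^k$. Then $Ax^k+u^k=s^{k+1}$ and $z^{k+1}-u^k=\tau^{k+1}$, which verifies the updates. ∎

Consider $R+3\operatorname{diag}(\beta I,\beta'I)$. It is not positive definite at $\beta'=0$, and it is positive semidefinite at $\beta'=1/3$. So it has a kernel vector $\hat t\ne0$ for some $\beta'\in[0,1/3]$. If $S$ has a negative eigenvalue, we may take $\beta'>0$. Set

$$
\hat s=(\beta\hat t_1,\ \beta'\hat t_2),\qquad \hat z=\tfrac12(\hat s+\hat t),\qquad \hat v=\tfrac12(\hat s-\hat t).\tag{17}
$$

Then $R\hat t=-3\hat s$, $\hat z\ne0$ and $\mu\hat v_1=-\kappa\hat z_1$. Scale $\hat t$ so that $\|\hat z_1\|<1$.

Let $g_2$ be the indicator of $\{\pm\hat z_2\}$, and let

$$
g_1(z_1)=\begin{cases}\kappa\,(1-\|z_1\|^2/2),&\|z_1\|\le1,\\ \kappa\,(\|z_1\|-2)^2/2,&\|z_1\|\ge1.\end{cases}
$$

Its gradient is $\kappa(I-2\Pi)$, where $\Pi$ is the projection onto the unit ball. This is $\kappa$-Lipschitz, so Assumption 3.2 holds.

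Since $\mu>\kappa$, the $z_1$-subproblem is strongly convex, and $\mu\hat v_1=\nabla g_1(\hat z_1)$ certifies its minimizer. The vector $\hat s_2$ is a nonnegative multiple of $\hat z_2$. So $\hat z_2$ is a nearest feasible point to $\hat s_2$, and the only one if $\beta'>0$. By symmetry $\pm\hat\omega\in\Gamma$, and Lemma C.3 applies with $\tilde x=0$ and $\bar\omega=0$.

Now suppose $S$ has a negative eigenvalue. The form $G-\kappa A_1^TA_1$ is degenerate on $\ker A_2$ for only finitely many $\kappa$, none of them zero. Before the construction, decrease $\kappa$ slightly if necessary, so that the form is nondegenerate and $S$ keeps a negative eigenvalue. The system

$$
\bar z=A\bar x,\qquad \bar z_2=0,\qquad \mu\bar v_1=-\kappa\bar z_1,\qquad G(\bar x-\tilde x)+\mu A^T\bar v=0
$$

then has a solution depending linearly on $\tilde x$. It satisfies $r(\bar\omega)=0$ by (4). For small $\tilde x$, we still have $\|\bar z_1\pm\hat z_1\|<1$, and $\pm\hat z_2$ remains the unique nearest feasible point to $\bar s_2\pm\hat s_2$. Lemma C.3 applies again. ∎

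### C.3 Proof for Theorem 3.3

**Lemma C.4.** *Under the hypotheses of Theorem 3.1, suppose every nonzero eigenvalue of $\mu K$ is at least $3$. Then $g(z^1)\le H(w^0)$ and $\mu V_2\le C_0H(w^0)$, where $C_0\ge1$ is an absolute constant.*

*Proof.* Write $H_k=H(w^k)$. The quantity $f(x)+g(z)+\frac\mu2\|Ax-z+u^{k-1}\|^2$ is at most $H_{k-1}$ at $(x^{k-1},z^{k-1})$, and neither primal update increases it. Hence, in both update orders,

$$
f(x^k)+g(z^k)+\tfrac\mu2\|u^k\|^2\le H_{k-1},\qquad \tfrac\mu2\|v^k\|^2\le H_{k-1}.
$$

Since $Ax^k-z^k=u^k-u^{k-1}$, we get $H_k\le8H_{k-1}$. Testing the minimum in (3) at $x^k$ gives

$$
g(z^k)+\tfrac\mu2[t^k-a]_{I-M}\le H_k+2H_{k-1}.
$$

By (4), (6) and $(I-M)^2\preceq I-M$, both $\mu\mathcal E_k$ and $\mu\|r^k\|^2$ are at most an absolute multiple of $H_0$ for $k=2,3$.

Each eigenvalue of $R$ equals $-1$ or is at least $1/2$. Thus $e^k=0$ and $\|p^k\|\le2\|r^k\|$. The definition of $V_2$ now gives the claim. ∎

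Set $\alpha=2C_0E+1$. Let $\chi$ be the $C^1$ function with $\chi(\lambda)=\lambda$ for $\lambda\le\alpha$, with $\chi(\lambda)=\lambda-\frac12(\lambda-\alpha)^2$ on $[\alpha,\alpha+1]$, and constant beyond, including at $+\infty$. Put $\bar g_1=\chi\circ g_1$ and $\bar g=\bar g_1+g_2$. Then $0\le\bar g_1\le g_1$.

The function $\bar g_1$ is constant outside the compact set $\{g_1\le\alpha+1\}$, which lies in the open domain of $g_1$. So $\nabla\bar g_1$ is locally Lipschitz with compact support. It is therefore bounded by some $b$ and globally Lipschitz with some constant $L$. Take $\kappa=L$.

By (11) and compactness, there is $\vartheta<1/2$ such that $\operatorname{diag}(\vartheta I,-I)$ is positive definite on $\ker K=\ker A^T$. Taking a Schur complement shows that $\mu K+\operatorname{diag}(\vartheta I,-I)\succ0$ for large $\mu$. Since $\frac{\mu-2\kappa}{2\mu-\kappa}\to\frac12$, condition (10) holds for all large $\mu$.

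Choose $\mu_0>\max\{2L,b^2\}$ so that (10) and the eigenvalue condition of Lemma C.4 hold for all $\mu\ge\mu_0$. Consider any run for $\bar g$ with initial energy at most $E$. Lemmas C.1, C.2 and C.4 give $\bar g(z^1)\le E$ and

$$
\bar g(z^k)\le2\mu V_2+b^2/\mu\le\alpha\qquad(k\ge2).
$$

Hence $\bar g_1(z_1^k)=g_1(z_1^k)$ for all $k\ge1$. The $z_1$-subproblem for $\bar g_1$ is strongly convex, so $z_1^k$ is its unique minimizer. Since $g_1\ge\bar g_1$ with equality at $z_1^k$, it is also the unique minimizer of the subproblem for $g_1$.

All other updates coincide for the two problems, and every finite run for $\bar g$ extends to an infinite one. By induction, every run for $g$ with $H(w^0)\le E$ is a run for $\bar g$.

Theorem 3.1 now applies to $\bar g$, which is definable whenever $g_1,g_2$ are. At a cluster point we have $\bar g_1(z_1^*)\le\alpha$, so $\bar g(z^*)=g(z^*)$. Inequality (5) for $\bar g$ then implies (5) for $g$, and the point is stationary for the original problem. ∎

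### C.4 Proof for Theorem 3.4

Take $y\ne0$ in $\ker K$ with $\|y_1\|^2\le2\|y_2\|^2$. The matrix $Z=\mu K+\operatorname{diag}(\frac12I,-I)$ satisfies $[y]_Z\le0$ and $Zy\ne0$. It therefore has a negative eigenvalue for every $\mu$.

Construct $\hat\omega$ as in (17) with $\kappa=0$, $\beta=1$ and $\beta'\in(0,1/3]$. From $(R_{11}+3I)\hat t_1=-R_{12}\hat t_2$ we get $\|\hat t_1\|\le\|\hat t_2\|/2$, so $\hat t_2\ne0$. Scale $\hat t$ so that $\|\hat v_2\|=1/\mu$. Then

$$
\|\hat t_2\|\le\frac3\mu,\qquad \|\hat z_1\|,\|\hat z_2\|\le\frac2\mu,\qquad \hat v_1=0,\qquad \hat z_2=\hat s_2+\frac{\hat s_2}{\mu\|\hat s_2\|}.
$$

Let $\mu\ge2$. Then $g_1(\hat z_1)=0$, so $\hat z_1=\hat s_1$ solves its subproblem. The point $\hat z_2$ is the unique minimizer of $1-\|\cdot\|+\frac\mu2\|\cdot-\hat s_2\|^2$. Since $g_2\ge1-\|\cdot\|$ with equality at $\hat z_2$, it solves the $z_2$-subproblem too.

Thus $\pm\hat\omega\in\Gamma$, and Lemma C.3 gives the two cycles. Along them, $Ax^k$, $z^k$ and $u^k$ are $O(1/\mu)$, and $f(x^k)=O(1/\mu)$ by (3). Hence $H(w^0)\le1+O(1/\mu)$, which is at most $2$ for large $\mu$. ∎
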